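# Pure Spanned Patterns with Optimal Delay after Quasi-Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $m$ observations in $\mathbf R^n$, of which $m^+$ are positive, a *pure positive spanned pattern* is an interval which is the bounding box of some positive observations and contains no negative one. Alexe and Hammer generate all $\beta$ such patterns in time $O(\beta m^+(m+nm^+))$. We give a deterministic algorithm which generates them with delay $O(n)$, after a preprocessing phase taking time $Q=2^{(\log(m+n))^{O(1)}}$, in quasi-polynomial space. This delay is independent of the number of observations, and it is optimal when patterns are written in full. The total time is $O(Q+n\beta)$. With polynomial preprocessing and space, we obtain delay $O(m^+(m+n)^{1+\varepsilon})$ for every fixed $\varepsilon>0$. In the last part of the paper we show that replacing $Q$ by a polynomial would give an exponential speedup over exhaustive search for CNF satisfiability with unrestricted clause width.

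## 1 Introduction

The *Logical Analysis of Data* (*LAD*) builds classifiers out of *patterns*, that is, intervals of $\mathbf R^n$ containing observations of one class and few or none of the other. A positive pattern is *pure* if it contains no negative observation. It is *spanned* if it is the smallest interval containing the observations it covers. The number $\beta$ of pure positive spanned patterns can be exponential, so algorithms which generate them are compared by the time spent per pattern.

Alexe and Hammer [1] introduced the consensus algorithm *SPIC*, which combines every pattern found with every positive observation. Their main result (Theorem 2 of [1]) states that *SPIC* runs in incremental polynomial time, with total time $O(\beta m^+(m+nm^+))$. This is cubic in $N=m+n$ per pattern.

Spanned patterns have since been studied as *closed interval patterns* [12], [10]. The usual algorithms for closed sets (see [13]) avoid storing the output, but their direct application still costs $O(nmm^+)$ per pattern. More is known for binary data without negative observations, where the problem is that of closing a family of sets under intersection. For that case Mary and Strozecki [16] obtain delay $O(mn)$ (see also [8]), and they discuss whether the dependence on $m$ is necessary. Capelli and Strozecki [6] remove the corresponding dependence for the models of a monotone DNF. For the related problem of listing maximal cliques, Makino and Uno [15] use fast matrix multiplication. Comin and Rizzi [7] apply it to batches of solutions, and reach delay $O(N^{2.094})$ on $N$ vertices after polynomial preprocessing. The results on set families and graphs treat neither numerical attributes nor the purity constraint.

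The aim of this paper is to reduce the time per pattern, for arbitrary numerical data, to the time needed to write the pattern down. The two new algorithms are deterministic.

| Algorithm | Preprocessing | Time per pattern | Space |
|---|---|---|---|
| *SPIC* [1] | none | $O(m^+(m+nm^+))$ on average | stores the output |
| Theorem 2 | $2^{(\log N)^{O(1)}}$ | delay $O(n)$ | $2^{(\log N)^{O(1)}}$ |
| Theorem 3 | polynomial | delay $O(m^+(m+n)^{1+\varepsilon})$ | polynomial |

Theorem 2 is the main result. It follows from a general statement: a hereditary family of sets recognized by a constant-depth circuit can be traversed with polylogarithmic delay after quasi-polynomial preprocessing (Theorem 1). The gains are asymptotic and require a large output. However, the three algorithms can be combined into one which is never slower than *SPIC* by more than a constant factor.

The closest earlier technique is that of Williams [20]. He evaluates a constant-depth circuit on all points of a cube by means of its Beigel–Tarui polynomial [4], after absorbing part of the search into an OR gate. Here the relevant points form an unknown, possibly very sparse, part of the cube. The main new step is a recursion which discovers this part while evaluating polynomials only on hereditary families whose total size is within a logarithmic factor of the output.

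Section 2 represents the patterns as a hereditary family. Section 3 reduces the generation of such a family to a local problem, which is solved in two ways in Sections 4 and 5. Section 6 concerns the quasi-polynomial term.

## 2 Definitions and Notations

The dataset $\Omega$ is the disjoint union of $\Omega^+=\{\omega^1,\dots,\omega^p\}$, where $p=m^+\ge1$, and $\Omega^-$. We write $[p]=\{1,\dots,p\}$ and $\max\varnothing=0$. Logarithms are binary. Attribute values are assumed to lie in $[m]$; replacing values by their ranks achieves this in time $O(nm\log m)$.

For $\varnothing\ne F\subseteq[p]$, let $Span(F)$ be the smallest interval containing all $\omega^i$ with $i\in F$. From now on, a *pattern* is an interval $Span(F)$ disjoint from $\Omega^-$. The problem *SPPG* asks for all patterns, each exactly once.

We use a random access machine whose cells are initially zero and can hold an address. The *delay* is the longest time, after preprocessing, spent waiting for the next output or for termination. The time at which the $k$-th pattern is output, preprocessing included, is denoted by $\tau(k)$.

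To an observation $\omega=(a_1,\dots,a_n)$ associate the vector
$$\hat\omega=(a_1,\dots,a_n,\;m+1-a_1,\dots,m+1-a_n),$$
and put $v^i=\hat\omega^i$. Let $b(F)$ be the coordinatewise maximum of the vectors $v^i$, $i\in F$, with $b(\varnothing)=0$. For nonempty $F$, the vector $b(F)$ encodes the endpoints of $Span(F)$, and $\omega\in Span(F)$ if and only if $\hat\omega\le b(F)$. Put $cov(F)=\{i: v^i\le b(F)\}$. Call $F$ *pure* if no $\omega\in\Omega^-$ satisfies $\hat\omega\le b(F)$.

A set $F$ is a *key* if it minimizes $w(F)=\sum_{i\in F}2^i$ among the sets with the same vector $b(F)$. Let $\mathcal K$ be the family of pure keys. Its nonempty members correspond bijectively to the patterns. A family is *hereditary* if it contains all subsets of its members. The heredity of minimal generators is a familiar idea in data mining [3] and in semigroup enumeration [9]; we need it in the following form.

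**Lemma 1.** *For $u\in F$, let $E_u(F)=\{i\in F:i>u\}\cup\{i\in cov(F):i<u\}$. Say that a coordinate $j$ certifies $u$ if $v^i_j<v^u_j$ for all $i\in E_u(F)$. Then $F$ is a key if and only if each of its elements is certified by some coordinate. Moreover, $\mathcal K$ is hereditary.*

**Proof.** Write $E_u=E_u(F)$. An element $u$ is uncertified exactly when $v^u\le b(E_u)$. In that case $b(E_u)=b(F)$, because $F\setminus\{u\}\subseteq E_u\subseteq cov(F)$. The largest element in which $E_u$ and $F$ differ is $u$, so $w(E_u)<w(F)$, and $F$ is not a key.

Conversely, suppose that $b(G)=b(F)$ and $w(G)<w(F)$. The largest element $u$ in which $F$ and $G$ differ belongs to $F$. Since $G\subseteq cov(F)$, we have $G\subseteq E_u$, and so $v^u\le b(G)\le b(E_u)$.

Finally, $u\in F'\subseteq F$ implies $E_u(F')\subseteq E_u(F)$. Hence subsets of keys are keys. Subsets of pure sets are pure. ■

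A *circuit* consists of AND and OR gates of unrestricted fan-in, with negations allowed on the wires. Its *size* is the number of inputs and gates. Sets are identified with their characteristic vectors.

**Lemma 2.** *The family $\mathcal K$ is recognized by a circuit of depth 5 and size $O(nm)$, constructible in polynomial time.*

**Proof.** Let $x$ be the characteristic vector of $F$. For $j\in[2n]$, $a\in[m]$, $\omega\in\Omega$ and $u\in[p]$, define
$$y_{j,a}=\bigvee_{i:\,v^i_j\ge a}x_i,\qquad c_\omega=\bigwedge_j y_{j,\hat\omega_j},$$
$$e_{u,j}=\bigwedge_{i>u:\,v^i_j\ge v^u_j}\neg x_i\ \wedge\bigwedge_{i<u:\,v^i_j\ge v^u_j}\neg c_{\omega^i},\qquad g_u=\neg x_u\vee\bigvee_j e_{u,j}.$$
The gate $c_\omega$ expresses $\hat\omega\le b(F)$. For $u\in F$, the gate $e_{u,j}$ expresses that $j$ certifies $u$. By Lemma 1, the required output is $\bigwedge_u g_u\wedge\bigwedge_{\omega\in\Omega^-}\neg c_\omega$. ■

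## 3 *TRAVERSE* – An Algorithm for Generating a Hereditary Family

Let $\Delta$ be a nonempty hereditary family of subsets of $[p]$. It forms a tree with root $\varnothing$, in which the parent of $F$ is $F\setminus\{\max F\}$. The subtree of $F$ consists of the sets $F\cup S$ with $S$ in the hereditary family
$$\Delta_F=\{S\subseteq\{\max F+1,\dots,p\}:F\cup S\in\Delta\}.$$
Put $\sigma(F)=|\Delta_F|$. If $F'=F\cup\{u\}$ is a child of $F$ and $S\in\Delta_{F'}$, then both $S$ and $S\cup\{u\}$ belong to $\Delta_F$. Therefore
$$\sigma(F)\ge2\sigma(F').\tag{1}$$

Sets are written as increasing sequences and listed lexicographically, which is the preorder of the tree. The *code* of $F$ is the pair $(|F|,\max F)$. A nonempty $F$ is recovered from the preceding set by keeping the first $|F|-1$ elements and appending $\max F$.

For $\Delta=\mathcal K$, a sequence of codes is converted into patterns in time $O(n)$ per code. Indeed, keep the vectors $b$ of all prefixes of the current key in an array. Then $b(F)$ is the maximum of one stored vector and $v^{\max F}$. This is one consensus operation in the sense of [1].

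Fix $K=2^\ell\ge2p$. Call $F\in\Delta$ *heavy* if $\sigma(F)\ge K$, and *light* otherwise. For an integer $T\ge1$, a *$(K,T)$-routine* is a procedure which, given $F\in\Delta$, runs in time
$$O\big(K/p+T\min\{\sigma(F),K\}\big)$$
and decides whether $F$ is heavy. It returns the children of $F$ if $F$ is heavy, and the sorted list $\Delta_F$ if $F$ is light.

**Algorithm *TRAVERSE*$(F)$**

1. Apply the routine to $F$.
2. **If** $F$ is light, emit the codes of all $F\cup S$, $S\in\Delta_F$.
3. **Otherwise**, emit the code of $F$, and call *TRAVERSE* on its children in increasing order.

To make the output regular we use a queue, a standard device which also appears in [7].

**Lemma 3.** *Given a $(K,T)$-routine, the codes of $\Delta$ can be listed in lexicographic order of the sets with delay $O(T)$, using $O(pKT)$ additional preprocessing time and space.*

**Proof.** *TRAVERSE*$(\varnothing)$ emits the required sequence. We claim that, for an integer constant $c_0$, any stretch of its computation in which $R$ codes are emitted has at most
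$$c_0T(R+pK)\tag{2}$$
steps.

Consider the calls which are on the recursion stack at some time during the stretch. At most $2(p+1)$ of them are on the stack at its beginning or end. The others are *complete*: they emit their entire subtrees within the stretch.

By (1), complete calls with $2^iK\le\sigma(F)<2^{i+1}K$ have disjoint subtrees, so there are at most $R/(2^iK)$ of them. Summing over $i\ge0$, the number $H$ of heavy calls considered satisfies $H\le2R/K+2(p+1)$. Each costs $O(KT)$, excluding its recursive calls.

There are at most $pH+1$ light calls, so their terms $K/p$ add up to $O(K(H+1))$. Their terms $T\sigma(F)$ add up to $O(T(R+K))$, since at most two light calls are incomplete. This proves (2).

Now send the codes to a queue of capacity $pK+1$. During preprocessing, run the traversal until the queue is full or the traversal ends. Then work in phases. In each phase, output one code from the queue and run the traversal for $c_0T$ steps, stopping early if the queue fills or the traversal ends.

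Suppose that the traversal has not ended and that the queue was last full $j$ phases ago. These phases performed $jc_0T$ steps, so by (2) they emitted at least $j-pK$ codes. The queue therefore holds at least $(pK+1)-j+(j-pK)=1$ code, and the next phase can begin. Thus the delay is $O(T)$. The queue, the recursion stack and the working space of the routine occupy $O(pKT)$ cells. ■

We shall repeatedly use the fact that, in a hereditary family with fewer than $K$ members, every set has fewer than $\ell$ elements.

## 4 *SPLIT* – An Accelerated Generation Algorithm via Polynomial Evaluation

Testing each of the $p$ possible extensions of a set is too expensive for our purpose, even at constant cost per test. We shall instead test whether a set has *some* extension in a given range, and do so for many sets at once.

The first tool is a case of the theorem of Beigel and Tarui [4]. For completeness we include a proof, based on Razborov's approximation [19], a small-bias construction from [2], and modulus amplification.

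**Lemma 4.** *Fix $h$. Given a circuit of depth at most $h$ and size at most $s$, where $s\ge 4$, one can compute in time $2^{(\log s)^{O(1)}}$ an integer $r=O(\log^2s)$ and a multilinear polynomial $P$ of degree $(\log s)^{O(1)}$, with coefficients modulo $2^{r+1}$, such that the circuit accepts $x$ if and only if $(P(x)\bmod2^{r+1})>2^{r-1}$.*

**Proof.** Using negations, make every gate an OR. A gate has at most $2s$ distinct arguments. Put $\eta=\lceil\log8s\rceil$, $t=\lceil2\log s\rceil+4$ and $r=2\eta t$. A *seed* $\rho$ consists of $t$ pairs $(\alpha_l,\gamma_l)$ of elements of $GF(2^\eta)$, so there are $2^r$ seeds. Let $\langle\cdot,\cdot\rangle\in\{0,1\}$ be the inner product modulo 2 in a fixed basis of this field.

Replace each negation $\neg y$ by $1-y$, and each gate $\bigvee_i y_i$ by
$$1-\prod_{l=1}^t\Big(1-\sum_i\langle\gamma_l,\alpha_l^{\,i}\rangle y_i\Big).\tag{3}$$
This yields an integer polynomial $P_\rho$ of degree at most $t^h$.

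Fix $x$, choose $\rho$ uniformly, and let the $y_i$ be the true argument values of a gate. If they are all zero, (3) is correct. Otherwise, the nonzero polynomial $\sum_i y_iX^i$ vanishes at $\alpha_l$ with probability at most $1/4$. Each inner sum in (3) is then odd with probability at least $3/8$, independently for different $l$. So (3) is wrong modulo 2 with probability at most $(5/8)^t\le1/(4s)$. By the union bound, the parity of $P_\rho(x)$ equals the output of the circuit for at least three quarters of the seeds.

Let
$$\Psi(X)=\sum_{i=r+1}^{2r+1}\binom{2r+1}{i}X^i(1-X)^{2r+1-i}.$$
Then $X^{r+1}$ divides $\Psi$, and $(1-X)^{r+1}$ divides $1-\Psi$. Modulo $2^{r+1}$, therefore, $\Psi$ maps even integers to 0 and odd integers to 1. Put $P=\sum_\rho\Psi(P_\rho)$. The residue of $P(x)$ is the number of seeds for which $P_\rho(x)$ is odd, which gives the stated test.

Carry out all expansions modulo $2^{r+1}$, using $x_i^2=x_i$. Every polynomial involved has degree at most $D=(2r+1)t^h$, and hence at most $(s+1)^D$ monomials. The time bound follows. ■

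Assume now that $\Delta$ is recognized by a circuit $C$ of fixed depth and size at most $s$; in particular, $p\le s$. A *range* is a nonempty set of consecutive elements of $[p]$. For each range $I$, define
$$C_I(G)=\bigvee_{u\in I}C(G\cup\{u\}).$$
This circuit has constant depth and size $O(s^2)$. During preprocessing, compute its polynomial $P_I$ for each of the at most $p^2$ ranges.

Let $M=2^{(\log s)^{O(1)}}$ bound the number of monomials in each $P_I$, with $M\ge s^2$. Take $K=2^\ell$ to be the least power of two with $K\ge p^2M^2$. Then $\ell=(\log s)^{O(1)}$.

The second tool is Yates's algorithm restricted to a hereditary family, as in the trimmed zeta transform of Björklund, Husfeldt, Kaski and Koivisto [5].

**Lemma 5.** *There is $\lambda=(\log s)^{O(1)}$ with the following property. Given $F\in\Delta$, a range $I$, and a hereditary family $\mathcal D\subseteq\Delta_F$ with $|\mathcal D|<K$, the family*
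$$\mathrm{Filter}(\mathcal D,I)=\{S\in\mathcal D:C_I(F\cup S)=1\}$$
*can be computed in time $O((M+|\mathcal D|)\lambda)$.*

**Proof.** Sort $\mathcal D$, so that a set can be located by binary search in polylogarithmic time. For $S\in\mathcal D$, let $a(S)$ be the sum of the coefficients of those monomials $\prod_{i\in U}x_i$ of $P_I$ for which $U\setminus F=S$. One scan of $P_I$ computes all these values. Since $\mathcal D$ is hereditary, $a$ is defined on all subsets of $S$, and
$$P_I(F\cup S)=\sum_{S'\subseteq S}a(S').$$

Start with $f=a$. For $i=1,\dots,p$, add $f(S\setminus\{i\})$ to $f(S)$ for every $S\in\mathcal D$ containing $i$. By induction, after pass $i$ the value $f(S)$ is the sum of $a(S')$ over all $S'\subseteq S$ with $S\setminus S'\subseteq[i]$. The final values are thus $P_I(F\cup S)$, and Lemma 4 gives the answers.

The lists of sets containing each $i$ are prepared in one scan of $\mathcal D$. The passes make at most $\ell|\mathcal D|$ additions of residues with $O(\log^2s)$ bits. ■

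Fix $F\in\Delta$. If $\max F=p$, then $\Delta_F=\{\varnothing\}$. Otherwise put $I_0=\{\max F+1,\dots,p\}$. Say that $S$ *precedes* a range $I\subseteq I_0$ if $\max S<\min I$, and define
$$\mathcal A_I=\{S\in\Delta_F: S\text{ precedes }I,\ S\cup\{u\}\in\Delta_F\text{ for some }u\in I\},$$
$$\mathcal B_I=\{S\in\Delta_F:\max S\in I\}.$$
A member $S$ of $\Delta_F$ preceding $I$ belongs to $\mathcal A_I$ exactly when $C_I(F\cup S)=1$. In particular, $\mathcal A_{I_0}=\mathrm{Filter}(\{\varnothing\},I_0)$. The following algorithm computes $\mathcal B_I$ from $\mathcal A_I$.

**Algorithm *SPLIT*$(I,\mathcal A_I)$**

1. **If** $I=\{u\}$, return $\{S\cup\{u\}:S\in\mathcal A_I\}$.
2. Divide $I$ into a lower half $I'$ and an upper half $I''$.
3. Compute $\mathcal A_{I'}:=\mathrm{Filter}(\mathcal A_I,I')$ and $\mathcal B_{I'}:=SPLIT(I',\mathcal A_{I'})$.
4. Compute $\mathcal A_{I''}:=\mathrm{Filter}(\mathcal A_I\cup\mathcal B_{I'},I'')$ and $\mathcal B_{I''}:=SPLIT(I'',\mathcal A_{I''})$.
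5. Return $\mathcal B_{I'}\cup\mathcal B_{I''}$.

**Theorem 1.** *Let a nonempty hereditary family be given by a circuit of fixed depth and size at most $s$, where $s\ge4$. Its members can be listed deterministically, in lexicographic order and by their codes, with delay $(\log s)^{O(1)}$. The preprocessing time and the space are $2^{(\log s)^{O(1)}}$.*

**Proof.** We first show that *SPLIT* is correct. Step 1 follows from the definitions and heredity. For step 3, the family $\mathcal A_I$ is hereditary and contains $\mathcal A_{I'}$, and its members precede $I'$.

For step 4, all members of $\mathcal A_I\cup\mathcal B_{I'}$ precede $I''$. A member of $\mathcal A_{I''}$ lies in $\mathcal B_{I'}$ if it meets $I'$, and in $\mathcal A_I$ otherwise. It remains to check that $\mathcal A_I\cup\mathcal B_{I'}$ is hereditary. Let $S'\subseteq S\in\mathcal B_{I'}$. If $S'$ meets $I'$, it belongs to $\mathcal B_{I'}$. Otherwise $S'$ precedes $I$ and can be extended by $\max S\in I$, so it belongs to $\mathcal A_I$.

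We now construct a $(K,T)$-routine. Run *SPLIT*$(I_0,\mathcal A_{I_0})$. Call a set *found* if it is empty or has been produced in step 1. After each execution of step 1, abort if at least $K$ sets have been found. In that case $F$ is heavy, and its children are obtained by at most $p$ direct evaluations of $C$. If there is no abort, $F$ is light, and we sort $\Delta_F=\{\varnothing\}\cup\mathcal B_{I_0}$.

Singleton ranges are processed from left to right. Hence every filtered family consists of sets already found, and has fewer than $K$ members, so Lemma 5 applies. Step 1 at most doubles the number of found sets, so this number never exceeds $\min\{\sigma(F),2K\}$.

Choosing one extension for each member of $\mathcal A_I$ defines an injection into $\mathcal B_I$. A completed call on $I$ therefore filters at most
$$2|\mathcal A_I|+|\mathcal B_{I'}|\le3|\mathcal B_I|$$
sets, excluding its recursive calls. At a fixed depth of the recursion, the families $\mathcal B_I$ of the completed calls are disjoint and consist of found sets. In the event of an abort, there is also at most one interrupted call per depth, and it filters fewer than $2K$ sets. Altogether, $O(\min\{\sigma(F),K\}\log s)$ sets are filtered, in at most $2p$ applications of Lemma 5.

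Including list handling, sorting and the direct evaluations of $C$, the running time is
$$O(pM\lambda+ps^2)+\min\{\sigma(F),K\}\,(\log s)^{O(1)}.$$
The first term is $O(pM^2)=O(K/p)$. We have thus obtained a $(K,T)$-routine with $T=(\log s)^{O(1)}$, and Lemma 3 completes the proof. ■

**Theorem 2.** *All pure positive spanned patterns can be generated deterministically, without repetition, with delay $O(n)$. The preprocessing time and the space are at most $Q=2^{(\log N)^{O(1)}}$. In particular, $\tau(k)=O(Q+nk)$, and the total running time is $O(Q+n\beta)$.*

**Proof.** By Lemmas 1 and 2, Theorem 1 applies to $\mathcal K$. It lists the codes with delay $O(T)$, where $T=(\log N)^{O(1)}$. Omit the empty set, and convert the other codes into patterns as in Section 3. The delay is $O(n+T)$, which proves the theorem when $n\ge T$.

If $n<T$, then $\beta\le m^{2n}\le N^{2T}$, which is quasi-polynomial. In this case, generate and store all patterns during preprocessing, and then read them out. ■

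A pattern has $2n$ endpoints, so this delay is optimal for output written in full. The total time is optimal whenever $n\beta\ge Q$.

**Example.** Take the dataset used in [1], with positive observations $\omega^1=(1,0,2)$, $\omega^2=(3,1,1)$, $\omega^3=(2,0,2)$ and negative observation $(0,2,0)$. Since $\omega^3\in Span(\{1,2\})$, the set $\{1,2,3\}$ is not a key. All other subsets are pure keys. Let $F=\varnothing$, $I'=\{1,2\}$ and $I''=\{3\}$. Step 3 returns $\{1\},\{2\},\{1,2\}$. Step 4 filters the family $\{\varnothing,\{1\},\{2\},\{1,2\}\}$, discards $\{1,2\}$, and returns $\{3\},\{1,3\},\{2,3\}$. These six keys give the six patterns.

## 5 Generation with Polynomial Preprocessing and Space

A different routine works with a polynomial value of $K$. It follows the idea of Comin and Rizzi [7] of treating many solutions in one rectangular matrix product.

We use the theorem of Lotti and Romani [14] (see also [11]): *for every $\varepsilon>0$ there is a positive integer $c$ such that an $N\times N$ matrix can be multiplied by an $N\times N^c$ matrix in $O(N^{c+1+\varepsilon})$ arithmetic operations over the rationals.* Such a bound is attained by recursion on a fixed bilinear algorithm. After clearing its denominators, all intermediate integers for 0-1 inputs have $O(\log N)$ bits. Consequently, a 0-1 matrix with $O(N)$ rows and columns can be applied to $R$ given 0-1 vectors in time
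$$O\big((R+N^c)N^{1+\varepsilon}\big).\tag{4}$$

Binarizing numerical attributes would produce vectors of length $\Theta(nm)$. We avoid this by using the fact that every set examined by the routine differs from $F$ in few elements.

**Theorem 3.** *For every fixed $\varepsilon>0$, all pure positive spanned patterns can be generated deterministically, without repetition, with delay $O(m^+(m+n)^{1+\varepsilon})$, using polynomial preprocessing time and space. The degrees of the polynomials depend on $\varepsilon$.*

**Proof.** Assume $\varepsilon\le1$, take $c$ as in (4), and let $K=2^\ell$ be the least power of two with $K\ge N^{c+5}$. Given $F\in\Delta=\mathcal K$, generate $\Delta_F$ by increasing cardinality. For each $S$ in the current level and each $u>\max(F\cup S)$, test whether the *candidate* $G=F\cup S\cup\{u\}$ belongs to $\mathcal K$. Stop when a level is empty, or when a completed level brings the number of sets found to at least $K$. At most $\ell$ levels are expanded, at most $p\min\{\sigma(F),K\}$ candidates are tested, and always $|G\setminus F|\le\ell$. The first expansion gives the children of $F$.

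The *owner* of coordinate $j$ in $G$ is the largest $i\in G$ with $v^i_j=b(G)_j$. Define at most $p+1$ maps $\pi:[2n]\to[p]$, called *templates*. They are the $p$ constant maps and, if $F\ne\varnothing$, the map giving the owners in $F$. An owner in $G$ either lies in $G\setminus F$ or is the owner of the same coordinate in $F$. Thus, in time $O(n\ell)$, we can assign each coordinate to a template giving its owner in $G$, using at most $\ell+1$ templates. Let $\xi_\pi$ be the characteristic vector of the coordinates assigned to $\pi$.

For each template define two 0-1 matrices, which do not depend on $G$:
$$X_\pi[\omega,j]=1\iff\hat\omega_j>v_j^{\pi(j)},$$
$$Y_\pi[j,i]=1\iff i<\pi(j)\text{ and }v^i_j\ge v_j^{\pi(j)}.$$
Entry $\omega$ of $\sum_\pi X_\pi\xi_\pi$ counts the coordinates in which $\hat\omega$ exceeds $b(G)$. The zero entries tell us whether $G$ is pure, and give the characteristic vector $\chi$ of $cov(G)$.

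Next compute $Y_\pi\chi$ for the templates used. Call a coordinate $j$ assigned to $\pi$ *good* if $(Y_\pi\chi)_j=0$. If $j$ certifies $u\in G$, then $u$ is the only element of $G$ attaining $b(G)_j$. So $u$ owns $j$, and $j$ is good. Conversely, suppose that $u$ owns a good coordinate $j$. Ownership gives $v^i_j<v^u_j$ for all $i>u$ in $G$, and goodness gives the same for all $i<u$ in $cov(G)$. By Lemma 1, $G$ is therefore a key if and only if each of its elements owns a good coordinate.

Each candidate requires $O(\ell)$ matrix-vector products, in two successive rounds, and $O(N\ell)$ other operations. In each round of each level, group the products by matrix and apply (4). The total time, including the construction of the matrices and the final sorting, is
$$O\big(\ell pN^{c+2}+\ell pN^{1+\varepsilon}\min\{\sigma(F),K\}\big).$$
Since $\ell=O(\log N)$, the first term is $O(K/p)$. This is a $(K,T)$-routine with $T=O(pN^{1+\varepsilon}\log N)$. Apply Lemma 3, convert codes into patterns, and replace $\varepsilon$ by $\varepsilon/2$ to absorb the logarithm. ■

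**Corollary.** *For every fixed $\varepsilon>0$ there are a constant $c'$ and a deterministic incremental polynomial time algorithm for SPPG with*
$$\tau(k)=O\Big(\min\big\{\tau_{SPIC}(k),\ N^{c'}+km^+N^{1+\varepsilon},\ Q+nk\big\}\Big),\qquad k=1,\dots,\beta.$$

**Proof.** Interleave the steps of the three algorithms, and stop when one of them stops. Store the patterns in a trie indexed by their endpoints, and suppress repetitions. A trie operation costs $O(n)$, no more than writing the pattern. When any of the algorithms has produced $k$ patterns, at least $k$ distinct patterns have been output. ■

Like *SPIC*, the combined algorithm stores its output.

## 6 The Role of the Quasi-Polynomial Term

It is natural to ask whether $Q$ can be made polynomial. The following reduction, which splits the variables into blocks as in [18], shows what even a much weaker result would imply.

**Theorem 4.** *Suppose that, for some integer $c\ge1$ and some $0<\varepsilon\le1$, SPPG on binary data can be solved in total time $O(N^c+\beta n^cm^{1-\varepsilon})$. Then satisfiability of CNF formulas with $\nu$ variables, length $L$ and unrestricted clause width can be decided in time $2^{(1-\delta)\nu}L^{O(1)}$, where $\delta=\varepsilon/(c+2)$.*

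**Proof.** Put $\kappa=c+2$. After adding fewer than $\kappa$ dummy variables, divide the variables into $\kappa$ blocks of equal size $a$. Introduce a binary attribute for each literal and for each block, and identify observations with their supports.

For every assignment of a block, create a positive observation consisting of its true literals and the attribute of that block. The negative observations are the sets $\{x,\neg x\}$ for all variables $x$ and, for each clause, the set of negations of its literals. Then $n=O(L)$ and $m=O(2^aL)$.

Positive observations from a single block span at most $3^a$ intervals. If a set of positive observations meets two blocks, all lower endpoints of its span are zero. The span then contains exactly those observations which are subsets of the union of the set. Hence such a set is pure if and only if it has at most one observation per block and the resulting partial assignment falsifies no clause.

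It follows that the formula is satisfiable exactly when some pattern has upper endpoint 1 in all block attributes. The number of other patterns is at most $\beta_0=(\kappa+2^\kappa)2^{a(\kappa-1)}$.

Run the assumed algorithm for the time allowed when $\beta=\beta_0$. If it stops, inspect its output. If it does not, then $\beta>\beta_0$, and the formula is satisfiable. The time used is $(2^{ac}+2^{a(\kappa-\varepsilon)})L^{O(1)}$, which is at most $2^{(1-\varepsilon/\kappa)\nu}L^{O(1)}$. ■

Theorem 4 is an implication and does not give an unconditional lower bound. The unrestricted width matters, in view of the refutation of the Exponential Time Hypothesis announced in 2026 (see [17]). We know of no algorithm achieving the conclusion of Theorem 4.

## 7 Conclusions

A. *What has been proved*

(i) After quasi-polynomial preprocessing, pure spanned patterns can be generated with the optimal delay $O(n)$. If they are reported by the codes of their keys, the delay is polylogarithmic in $m+n$.

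(ii) With polynomial preprocessing and space, the delay is $O(m^+(m+n)^{1+\varepsilon})$ for every fixed $\varepsilon>0$.

(iii) The resulting bounds on $\tau(k)$ can be combined with the incremental guarantee of *SPIC*.

B. *What remains open*

(iv) With polynomial preprocessing, a gap remains between the nearly quadratic delay of Theorem 3 and the linear barrier of Theorem 4.

(v) The preprocessing exponents are large, and no practical speedup is claimed.

(vi) The proofs rely on heredity. They do not cover patterns selected by a homogeneity threshold or a minimum prevalence.
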